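\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\nat}{\mathbb{N}}

\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}
\spnewtheorem{net}{Network}{\bfseries}{\rmfamily}

\title{A Short Correctness Proof for Pairwise Half-Bitonic Selection Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Correctness Proof for Half-Bitonic Selection Networks}
\institute{}

\begin{document}

\pagestyle{headings}

\maketitle

\begin{abstract}
Selection networks are a standard tool for translating cardinality constraints
into CNF. For $n$ and $k$ powers of 2, Karpi\'nski and Piotr\'ow reduced the size
of the pairwise network that selects $k$ of $n$ inputs by giving it a merger with
only $\frac12 k\log k$ comparators. We give a short, self-contained proof of their
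theorem on this merger. The merger is a part of Batcher's bitonic merger of order
$2k$, and each missing comparator that could affect the result has on its upper
line the largest value of a residue class of lines, so it never exchanges anything.
We also give a short proof of their second result, that the 3-clause encoding of
any selection network preserves arc-consistency for ``less-than'' constraints.
\end{abstract}

\section{Introduction}

A comparator network rearranges its input by a sequence of comparisons that is
fixed in advance. Batcher \cite{batcher} introduced the {\em odd-even} and
{\em bitonic} sorting networks, both of which sort two halves and then merge them.
The {\em pairwise} network of Parberry \cite{parberry} first compares the two halves
element by element, which leaves less work for the merger. Knuth \cite{knuth} gives
the general background, and Hinze and Martin \cite{hinze} explain how the pairwise
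and odd-even constructions are related.

Such networks are used to express a cardinality constraint $x_1+\cdots+x_n<k$ as a
formula for a SAT-solver \cite{een,asin}. One writes clauses for each comparator and
requires the $k$-th output to be false. Only the $k$ largest values matter here, so
a {\em selection} network is enough. Codish and Zazon-Ivry \cite{cz,zc} built
selection networks on the pairwise scheme, with a merger of size $k\log k-k+1$.

Karpi\'nski and Piotr\'ow \cite{kp} replaced that merger by a {\em half-bitonic} one
of size $\frac12k\log k$, for $n$ and $k$ powers of 2. Their main theorem
\cite[Theorem~3]{kp} establishes its correctness and size. The proof first analyzes
an intermediate merger. It then defines {\em v-shape s-dominating} sequences, proves
four lemmas about them, and carries this property through the recursion by
induction, using Batcher's results on bitonic sequences along the way. Karpi\'nski's
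thesis \cite[Chapter~4]{thesis} follows the same route, and we know of no other
proof. The later paper \cite{kp2} treats different networks.

In this paper we prove the same theorem, for the same network and under the same
assumptions, without describing the shape of any intermediate sequence of the
half-bitonic merger. We regard both of its steps as parts of a single bitonic merger
and look at the lines of that merger modulo $d$. The intermediate merger, the four
lemmas and the induction are then replaced by the inequality
\[
  l_i\ \ge\ r_i\ \ge\ r_{d-1-i}\qquad (i<d/2)
\]
between entries of the two input sequences. The only other ingredient is the
correctness of Batcher's merger, which the original proof also needs. We include its
classical proof, which takes one paragraph and uses the same residue classes.

The idea that domination makes some comparators of a Batcher merger superfluous
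already underlies the pairwise merger \cite{parberry,cz}. The authors of \cite{kp}
also obtain their second step by deleting comparators from a bitonic merger. Our
contribution is one direct reason for all the deletions. We also shorten the proof
of the arc-consistency theorem of \cite{kp}.

Section 2 fixes the notation and Section 3 describes the two mergers. The main
theorem is proved in Section 4. Section 5 derives its consequences for selection
networks, and Section 6 deals with arc-consistency.

\section{Preliminaries}

Sequences consist of natural numbers and are indexed from 0. We write
$\bar{x}::\bar{y}$ for concatenation and $rev(\bar{x})$ for reversal. Logarithms are
binary. Except in Section 6, the numbers $n$, $k$, $m$ and $d$ are powers of 2.

\begin{definition}[comparator network]
A network of order $n$ has lines $0,\ldots,n-1$, numbered from the top, and applies
a sequence of comparators to them. The comparator $(i,j)$, where $i<j$, puts the
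larger of the two values on line $i$ and the smaller on line $j$. The size $|f|$ of
a network $f$ is its number of comparators.
\end{definition}

\begin{definition}[selection network]
A sequence is {\em sorted} if it is nonincreasing. It is {\em top $k$ sorted} if it
begins with its $k$ largest elements in sorted order. A network is a
{\em $k$-selection network} if its output is always top $k$ sorted.
\end{definition}

\begin{definition}[idle comparator]
A comparator $(i,j)$ is {\em idle} in a run if the value it receives on line $i$ is
at least the value it receives on line $j$.
\end{definition}

Deleting the comparators that are idle in a run does not change that run.

We use the 0-1 principle \cite{knuth} in the following form. Replacing the values
that are at least $t$ by 1 and the others by 0 commutes with $\max$ and $\min$.
Hence a network sorts a sequence whenever it sorts all these threshold images of it.

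\section{Bitonic and half-bitonic mergers}

Batcher's merger of order $m$ applies the comparators $(i,i+m/2)$ for $0\le i<m/2$
and then recurses on both halves. Written level by level, it is the following
network.

\begin{net}[$bit\_merge^m$; see \cite{batcher}]
For $d=m/2,m/4,\ldots,1$, in this order, apply {\em layer $d$}, which consists of
the comparators $(i,i+d)$ such that $0\le i<m$ and $\lfloor i/d\rfloor$ is even.
\end{net}

\begin{definition}[$d$-class]
A {\em $d$-class} is the set of all lines with a given residue modulo $d$, read from
top to bottom.
\end{definition}

\begin{observation}\label{obs:class}
Every comparator of $bit\_merge^m$ up to and including layer $d$ joins two lines of
the same $d$-class, because its length is a multiple of $d$.
\end{observation}

The next lemma is Batcher's, and the proof is the usual odd-even argument
\cite{batcher,knuth}.

\begin{lemma}\label{lma:batcher}
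If $\bar{l},\bar{r}\in\nat^{m/2}$ are sorted, then $bit\_merge^m$ sorts
$\bar{l}::rev(\bar{r})$.
\end{lemma}

\begin{proof}
By the 0-1 principle we may take an input of the form $1^*0^*1^*$. We show that
after layer $d$ every $d$-class is sorted; the case $d=1$ is the lemma. At the start
every $m$-class is sorted, being a single line. A $d$-class interleaves two
$2d$-classes. Just before layer $d$ these two are sorted by induction, and by
Observation~\ref{obs:class} each holds as many zeros as it did in the input. The
zeros of the input are consecutive, so the two counts differ by at most one. The
$d$-class therefore reads $(11)^*\,xy\,(00)^*$ for some bits $x,y$. Layer $d$
compares its first entry with its second, its third with its fourth, and so on, and
thus sorts it. \qed
\end{proof}

We now state the merger of Karpi\'nski and Piotr\'ow, with indices shifted to start
at 0.

\begin{net}[$pw\_hbit\_merge^n_k$; see {\cite[Network 4]{kp}}]\label{net:hbit}
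Input: $\bar{l}::\bar{r}$, where $\bar{l},\bar{r}\in\nat^{n/2}$ and $2\le k\le n/2$.
\begin{enumerate}
  \item For $k/2\le i<k$, compare $l_i$ with $r_{k-1-i}$ and put the larger value in
    the place of $l_i$.
  \item Apply $half\_bit\_merge^k$ to the first $k$ places, and output these places.
\end{enumerate}
Here $half\_bit\_merge^2$ is empty. For $m\ge4$, the network $half\_bit\_merge^m$
applies the comparators $(i,i+m/2)$ for $m/4\le i<m/2$, followed by
$half\_bit\_merge^{m/2}$ on the upper half and $bit\_merge^{m/2}$ on the lower half.
\end{net}

\begin{observation}\label{obs:flat}
Renumber the lines so that $l_j$ enters on line $j$ and $r_j$ on line $2k-1-j$, for
$0\le j<k$. Then Network~\ref{net:hbit} consists of those comparators $(i,i+d)$ of
$bit\_merge^{2k}$ for which
\[
  d/2\ \le\ i\ <\ k .
\]
\end{observation}

Indeed, step 1 is this part of layer $k$. The later comparators with $i<k$ form
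$bit\_merge^k$. The recursion in step 2 departs from $bit\_merge^k$ only in the
topmost block of each layer, where it leaves out the comparators with $i<d/2$. For
$d=1$ this is the single comparator $(0,1)$. Table~\ref{tab:eight} shows an example.

\begin{table}[ht]
\caption{The comparators $(i,i+d)$ of $bit\_merge^{16}$ with $i<8$. The last column
is Network~\ref{net:hbit} for $k=8$.}\label{tab:eight}
\centering
\setlength{\tabcolsep}{6pt}
\begin{tabular}{c|l|l}
$d$ & left out ($i<d/2$) & kept ($i\ge d/2$)\\ \hline
8 & $(0,8),(1,9),(2,10),(3,11)$ & $(4,12),(5,13),(6,14),(7,15)$\\
4 & $(0,4),(1,5)$ & $(2,6),(3,7)$\\
2 & $(0,2)$ & $(1,3),(4,6),(5,7)$\\
1 & $(0,1)$ & $(2,3),(4,5),(6,7)$
\end{tabular}
\end{table}

\section{Correctness of the half-bitonic merger}

The following lemma is the only step of the proof that uses the domination of
$\bar{r}$ by $\bar{l}$.

\begin{lemma}\label{lma:idle}
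Let $\bar{l},\bar{r}\in\nat^k$ be sorted, with $l_i\ge r_i$ for $i<k/2$. In the run
of $bit\_merge^{2k}$ on $\bar{l}::rev(\bar{r})$, every comparator $(i,i+d)$ with
$i<d/2$ is idle.
\end{lemma}

\begin{proof}
Line $i$ is the top line of its $d$-class, and this class initially holds
\[
  l_i,\ l_{i+d},\ \ldots \qquad\text{and}\qquad r_{d-1-i},\ r_{2d-1-i},\ \ldots
\]
Since $i<d/2\le k/2$, we have $l_i\ge r_i\ge r_{d-1-i}$. So the largest value of the
class starts on its top line. By Observation~\ref{obs:class}, up to and including
layer $d$ that line is compared only with other values of the class, and each such
comparison is idle. \qed
\end{proof}

\begin{theorem}[{\cite[Theorem 3]{kp}}]\label{thm:main}
Let $n$ and $k$ be powers of 2 with $2\le k\le n/2$. Let $\bar{l}\in\nat^{n/2}$ be
top $k$ sorted, let $\bar{r}\in\nat^{n/2}$ be top $k/2$ sorted, and let $l_i\ge r_i$
for $i<k/2$. Then Network~\ref{net:hbit} outputs the $k$ largest elements of
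$\bar{l}::\bar{r}$ in sorted order. Its size is $\frac12k\log k$.
\end{theorem}

\begin{proof}
The network touches only the first $k$ entries of $\bar{l}$ and the first $k/2$
entries of $\bar{r}$. We may therefore reorder the remaining entries and assume that
$\bar{l}$ and $\bar{r}$ are sorted. Truncating both to length $k$ then preserves the
$k$ largest elements.

Run the whole of $bit\_merge^{2k}$ on $\bar{l}::rev(\bar{r})$. By
Lemma~\ref{lma:batcher}, the required output appears on lines $0,\ldots,k-1$. Delete
the comparators $(i,i+d)$ with $i<d/2$, which are idle by Lemma~\ref{lma:idle}. Also
delete those with $i\ge k$. They come after the first layer, when the two halves no
longer interact, so they do not affect lines $0,\ldots,k-1$. By
Observation~\ref{obs:flat}, what remains is Network~\ref{net:hbit}.

There are $k+\frac12k\log k$ comparators with $i<k$. Of these we deleted
$\lceil d/2\rceil$ from layer $d$, which makes $(k/2+k/4+\cdots+1)+1=k$ in total.
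\qed
\end{proof}

\section{Selection networks and their sizes}

The merger is used in the pairwise recursion of Codish and Zazon-Ivry \cite{zc}.

\begin{net}[$pw\_hbit\_sel^n_k$; see \cite{kp}]
Input: any $\bar{x}\in\nat^n$, where $1\le k\le n$.
\begin{enumerate}
  \item If $k=1$, bring the maximum to the top with $n-1$ comparators. Otherwise, if
    $k=n$, apply the odd-even sorting network \cite{batcher}. In both cases stop.
  \item Apply the comparators $(i,i+n/2)$ for $0\le i<n/2$.
  \item Apply $pw\_hbit\_sel^{n/2}_k$ to the upper half, giving $\bar{l}$, and
    $pw\_hbit\_sel^{n/2}_{k/2}$ to the lower half, giving $\bar{r}$.
  \item Apply $pw\_hbit\_merge^n_k$ to $\bar{l}::\bar{r}$.
\end{enumerate}
\end{net}

\begin{corollary}
For powers of two $k\le n$, the network $pw\_hbit\_sel^n_k$ is a $k$-selection
network.
\end{corollary}

\begin{proof}
We use induction on $n$, with step 1 as the base. For $1<k<n$, the sequence
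$\bar{l}$ is top $k$ sorted and $\bar{r}$ is top $k/2$ sorted. Let $i<k/2$. The lower
half contains $i+1$ values that are at least $r_i$. Their partners from step 2 are
$i+1$ such values in the upper half, so $l_i\ge r_i$. Theorem~\ref{thm:main} now
applies. \qed
\end{proof}

The network $pw\_sel^n_k$ of \cite{zc} has the same recursion, with a merger of size
$k\log k-k+1$ in step 4.

\begin{corollary}
For powers of two $k\le n$ we have $|pw\_hbit\_sel^n_k|\le|pw\_sel^n_k|$. For $k=n/2$
the difference is $\frac12n(\log n-4)+\log n+2$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, a merging step with $k=2^j$, $j\ge1$, saves
$(j-2)2^{j-1}+1\ge0$ comparators. If $n=2^t\ge4$ and $k=n/2$, the first recursive
call is a sorter and the second again selects half of its inputs. The total saving
is thus
\[
  \sum_{j=1}^{t-1}\bigl((j-2)2^{j-1}+1\bigr)=(t-4)2^{t-1}+t+2 ,
\]
and for $t=1$ both sides are 0. \qed
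\end{proof}

The further size estimates of \cite[Section 5]{kp} depend on the merger only through
its size, and we do not repeat them.

\section{Arc-consistency of the half encoding}

In this section $1\le k\le n$ are arbitrary integers. A {\em wire} is an input of the
network or an output of a comparator. The {\em half encoding} \cite{asin} has one
boolean variable for each wire. A comparator with inputs $a,b$, larger output $c$
and smaller output $e$ contributes the clauses
\[
  a\Rightarrow c,\qquad b\Rightarrow c,\qquad a\wedge b\Rightarrow e .
\]
Unit propagation (UP) repeatedly finds a clause in which one literal is undefined
and all the others are false, and makes that literal true.

The next theorem says that the encoding preserves arc-consistency for
$x_1+\cdots+x_n<k$. In \cite{kp} it is proved through four lemmas on propagation
paths and trees. We keep the idea of following one additional input through the
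network, but we do this by running the network on three values.

\begin{theorem}[{\cite[Section 6]{kp}}]
In the half encoding of any $k$-selection network, set a set $S$ of $k-1$ inputs to
true and the $k$-th output $y$ to false. Then UP meets no conflict and sets all
other inputs to false.
\end{theorem}

\begin{proof}
The run on the 0-1 input with ones exactly on $S$ satisfies all clauses and has
$y=0$. Everything that UP derives agrees with this run. So there is no conflict, and
no input outside $S$ becomes true. When UP stops, let $\sigma(w)$ be $0$, $1$ or $2$
according as the wire $w$ is false, undefined or true. As no clause can propagate,
each comparator satisfies $\sigma(c)\ge\max\{\sigma(a),\sigma(b)\}$. Moreover,
$\sigma(a)=2$ implies $\sigma(e)\ge\sigma(b)$, and symmetrically.

Suppose that some input $x$ is undefined. Run the network with 2 on $S$, 1 on $x$ and
0 elsewhere, and let $v(w)$ be the value on wire $w$. We claim that $\sigma\ge v$.
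This holds at the inputs, and it passes from $a$ and $b$ to $c$. For $e$ we may
assume that $v(e)>0$. The value 1 occurs only once, so one input of the comparator,
say $a$, carries 2. Then $\sigma(a)=2$, and $\sigma(e)\ge\sigma(b)\ge v(b)=v(e)$.
This proves the claim. But the $k$-th largest value is 1, so
$0=\sigma(y)\ge v(y)=1$, a contradiction. \qed
\end{proof}

\section{Conclusions}

For $n$ and $k$ powers of 2, the merger of Karpi\'nski and Piotr\'ow is the part of
Batcher's bitonic merger of order $2k$ given by $d/2\le i<k$. Once it is written in
this way, its correctness follows from the fact that a maximum on the top line of a
residue class stays there, and its size is a geometric sum. Arc-consistency for
``less-than'' constraints needs no assumption on the structure of the selection
network, and it follows from a single run on the values 0, 1 and 2.

\begin{thebibliography}{99}

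\bibitem{asin}
As\'in, R., Nieuwenhuis, R., Oliveras, A., Rodr\'iguez-Carbonell, E.:
Cardinality networks: a theoretical and empirical study.
Constraints 16(2), 195--221 (2011)

\bibitem{batcher}
Batcher, K.E.: Sorting networks and their applications.
In: AFIPS Spring Joint Computer Conference, pp. 307--314 (1968)

\bibitem{cz}
Codish, M., Zazon-Ivry, M.: Pairwise cardinality networks.
In: LPAR-16. LNCS, vol. 6355, pp. 154--172. Springer (2010)

\bibitem{een}
E\'en, N., S\"orensson, N.: Translating pseudo-Boolean constraints into SAT.
Journal on Satisfiability, Boolean Modeling and Computation 2, 1--26 (2006)

\bibitem{hinze}
Hinze, R., Martin, C.: Parberry's pairwise sorting network revealed.
Journal of Functional Programming 28 (2018)

\bibitem{thesis}
Karpi\'nski, M.: CNF Encodings of Cardinality Constraints Based on Comparator
Networks. PhD thesis, University of Wroc\l aw, arXiv:1911.00586 (2019)

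\bibitem{kp}
Karpi\'nski, M., Piotr\'ow, M.: Smaller selection networks for cardinality
constraints encoding. arXiv:1502.04551 (2015)

\bibitem{kp2}
Karpi\'nski, M., Piotr\'ow, M.: Encoding cardinality constraints using generalized
selection networks. arXiv:1704.04389 (2017)

\bibitem{knuth}
Knuth, D.E.: The Art of Computer Programming, vol. 3: Sorting and Searching,
2nd edn., Section 5.3.4. Addison-Wesley (1998)

\bibitem{parberry}
Parberry, I.: The pairwise sorting network.
Parallel Processing Letters 2, 205--211 (1992)

\bibitem{zc}
Zazon-Ivry, M., Codish, M.: Pairwise networks are superior for selection.
Manuscript (2012)

\end{thebibliography}

\end{document}
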